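# Exact Stepwise Variational Inference with Canonical Vines

Claude

*Autonomous unpublished manuscript*

## Abstract

Stepwise variational inference (VI) fits a vine copula one tree at a time and freezes what it has learned. It recovers Gaussian posteriors under the forward Kullback–Leibler (KL) divergence, but not under the evidence lower bound (ELBO). We ask what can safely be frozen, and give a complete answer for Gaussian posteriors on every regular vine. Apart from one ratio at the penultimate step, only the mean and the covariances involving a variable that is already paired with all the others can be frozen. This holds for the ELBO and for every Rényi order in $(0,1)$, in any parametrization. On a D-vine, only the mean can be kept during the first half of the run. On a canonical vine (C-vine), a whole Cholesky column can be kept at each step, and the procedure is then exact even for importance weighted bounds with finitely many samples. Beyond the Gaussian case, we give a one-pass algorithm that recovers simplified C-vine posteriors with arbitrary margins and pair copulas, using the ELBO or a Rényi bound.

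## 1 Introduction

Variational inference replaces a posterior by its closest member in a tractable family. Truncated vine copulas give an increasing sequence of such families, from the mean field (MF) to full dependence. Griesbauer et al. (2026) proposed to pass through this sequence once. They fit and fix the margins, then fit and fix the first tree of a D-vine, and so on. For Gaussian posteriors, they show that this recovers the truth under the forward KL divergence and fails under the backward one. They therefore use a Rényi divergence of small order.

A stepwise procedure involves three choices: the divergence, the vine, and the quantities that are frozen. Freezing margins and pair copulas is inherited from maximum likelihood, which corresponds to the forward KL divergence. It need not suit the objectives that VI can compute. We therefore ask: *which quantities does a truncated variational fit already get right, and on which vines are there enough of them to fit each tree only once?*

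The answer singles out the C-vine. On that vine, a suitable choice of frozen quantities removes the bias entirely, and the ordinary ELBO can be used.

**Related Work.** Vine copulas were introduced as variational families by Tran et al. (2015). Our starting point is Theorems 3.1 and 3.2 of Griesbauer et al. (2026). Margossian et al. (2024) determine the Gaussian MF optimum under several divergences, which already shows that the first step is biased at positive Rényi orders. Lemma B.1 extends their fixed-point equations to truncated vines. Margossian and Saul (2024) and Marks et al. (2026) give sufficient conditions, based on symmetry, for VI to recover a statistic. Our classification is both necessary and sufficient.

The closest positive result is due to Sheng et al. (2025), who study a single star graph under the backward KL divergence. They show that the fitted root margin is the true one tilted by the conditional MF gap, and they solve the Gaussian case. The first step of Appendix C is their decomposition, extended to Rényi orders. We add that the simplifying assumption makes the tilt vanish, and that the fitted star can then be frozen so as to leave a problem of the same type.

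The Gaussian family in Theorem 3.4 is the chevron Cholesky family of Challis and Barber (2013). For the ELBO that theorem is elementary, since the objective splits over columns. For the other objectives we use the convex order, which Mattei and Frellsen (2022) applied to variational bounds. Greedy composition of frozen maps appears in Brennan et al. (2020), and greedy choice of conditioning variables in Weller and Domke (2016).

**Contributions.**

- We classify all continuous statistics that stepwise Gaussian VI can freeze, for every regular vine (Theorem 3.2).
- We give a stepwise C-vine procedure that is exact for Gaussian posteriors under the VR-IWAE bound, for every order in $[0,1)$ and every sample size (Theorem 3.4).
- We prove exactness for non-Gaussian simplified C-vine posteriors. Every intermediate fit is also globally optimal at its truncation level (Theorem 3.5).
- For Gaussian posteriors, we show that ELBO values suffice to choose the roots with a guarantee and to bound the error at stopping (Proposition 3.7).

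## 2 Background

### 2.1 Variational objectives

Let $p$ be the posterior density of $Z\in\mathbb R^d$, $d\ge2$, with the data suppressed, and let $[t]=\{1,\dots,t\}$. For $\alpha\in(0,1)$ we rescale the Rényi divergence as

$$D_\alpha(q\|p)=-\frac{1}{\alpha(1-\alpha)}\log\int q^\alpha p^{1-\alpha}.$$

We set $D_0(q\|p)=KL(p\|q)$ and $D_1(q\|p)=KL(q\|p)$. Minimizing $D_1$ is the same as maximizing the ELBO.

Let $w_1,\dots,w_N$ be the values of $p/q$ at independent draws from $q$. A *weight objective* is a strictly increasing function of $\mathbb E\,\Lambda(w_1,\dots,w_N)$, where $\Lambda$ is strictly convex in each argument and

$$|\Lambda(w)|\le C\sum_i(1+w_i)(1+|\log w_i|).$$

Every $D_\alpha$ is a weight objective, with $\Lambda(w)$ equal to $w\log w$, $-w^{1-\alpha}$ or $-\log w$. So is the gap between the log evidence and the VR-IWAE bound of Daudel et al. (2023), which is the bound that Griesbauer et al. optimize. It has

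$$\Lambda(w)=-\frac1{1-\alpha}\log\Big(\frac1N\sum_{i=1}^N w_i^{1-\alpha}\Big),\qquad \alpha\in[0,1),\ N\ge1.$$

### 2.2 Vine copulas and their graphs

A regular vine consists of trees $T_1,\dots,T_{d-1}$ (Bedford and Cooke, 2002). Each edge of $T_t$ carries the copula of a pair of variables given $t-1$ others. In a D-vine these are the pairs $(j,j+t)$, given the variables between them. In a C-vine they are the pairs $(t,j)$, $j>t$, given $[t-1]$, and $t$ is called the *root* of $T_t$.

Let $G_t$ be the graph on $[d]$ that joins the pairs occurring in $T_1,\dots,T_t$. We use the following standard facts (Kovács and Szántai, 2017; Lauritzen, 1996).

- $G_t$ is chordal and has $d-t$ maximal cliques, each of size $t+1$. For $t\ge1$ these are the sets of variables involved in the edges of $T_t$.
- The family $\mathcal Q_t$ of Gaussian distributions whose vine is truncated at level $t$ consists of those whose precision matrix vanishes on the non-edges of $G_t$.
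- The margins and first $t$ trees of $\mathcal N(\mu,\Sigma)$ are in bijection with $\mu$ and the entries of $\Sigma$ on the diagonal and the edges of $G_t$.

A *hub* of $G_t$ is a vertex adjacent to all the others. We write $H_t$ for the set of hubs, so that $H_t\subseteq H_{t+1}$.

A density is a *simplified C-vine* if, for each $t\in[d-1]$, the copula density $c_t$ of $Z_{>t}$ given $Z_{\le t}=z$ does not depend on $z$. This is the usual simplifying assumption, since $c_t$ is built from the trees after $T_t$ and has the pair copulas of $T_{t+1}$ among its margins.

## 3 Stepwise Variational Inference with Canonical Vines

**What can be frozen.** To make the question independent of the parametrization, we allow any continuous statistic to be frozen.

**Definition 3.1.** Fix a regular vine. A *freezing scheme* is a sequence $\varphi_0,\dots,\varphi_{d-2}$ of continuous vector-valued functions of the Gaussian parameters $(\mu,\Sigma)$. A *run* at order $\alpha$ chooses, for $t=0,\dots,d-1$,

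$$q_t\in\arg\min\{D_\alpha(q\|p):\ q\in\mathcal Q_t,\ \varphi_s(q)=\varphi_s(q_s)\text{ for all }s<t\}.$$

The scheme is *exact* at order $\alpha$ if every run, for every Gaussian $p$, ends with $q_{d-1}=p$. It is *tree-wise* if each $\varphi_t$ depends only on the margins and the first $t$ trees.

The scheme of Griesbauer et al. is the tree-wise scheme that freezes all of these parameters.

**Theorem 3.2.** *For any regular vine and any freezing scheme, the following are equivalent.*

*(a) The scheme is exact at two different orders in $[0,1]$.*

*(b) The scheme is exact at every order in $[0,1]$.*

*(c) For $t\le d-3$, $\varphi_t$ is a function of $\mu$ and the rows of $\Sigma$ indexed by $H_t$. The statistic $\varphi_{d-2}$ is a function of $\mu$, the rows indexed by $H=H_{d-2}$, and the ratio $\operatorname{Var}(Z_i\mid Z_H)/\operatorname{Var}(Z_k\mid Z_H)$, where $i,k$ are the two vertices outside $H$.*

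*Every tree-wise scheme is exact at order $0$. Hence a tree-wise scheme is exact at any given $\alpha\in(0,1]$ if and only if (c) holds.*

**Corollary 3.3.** *Let $d\ge3$. Then $|H_t|\le t$ for $t\le d-2$, with equality for all such $t$ exactly when the vine is a C-vine. On a D-vine, a tree-wise scheme that is exact at some $\alpha\in(0,1]$ can freeze only functions of the mean at every step $t\le(d-2)/2$.*

The proofs are in Appendix B. Reducing $\alpha$ does not enlarge the list in (c). Nor does a change to regression coefficients, Cholesky factors or any other coordinates.

**Gaussian posteriors and the VR-IWAE bound.** On the C-vine, $H_t=[t]$ for $t\le d-2$, and the first $t$ rows of $\Sigma$ carry the same information as the first $t$ columns of its Cholesky factor. Every weight objective recovers these columns.

**Theorem 3.4.** *Let $p=\mathcal N(\mu,LL^T)$ and $q=\mathcal N(\nu,BB^T)$, with $L$ and $B$ lower triangular with positive diagonals. Fix $t\in[d]$, and let column $j$ of $B$ be $s_je_j$ for $j>t$, with arbitrary fixed $s_j>0$. As a function of $\nu$ and the first $t$ columns of $B$, every weight objective has a unique minimizer, namely $\mu$ and the first $t$ columns of $L$.*

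The proof is in Appendix A. The columns can thus be fitted in turn and never revisited. Step $t$ fits the $d-t$ coefficients of tree $t$ together with the residual scale of its root. The other residual scales are provisional, and errors in them do not affect the column being fitted.

**Non-Gaussian posteriors.** We now replace a Cholesky column by a nonlinear map. Call $g:\mathbb R\to\mathbb R$ *regular* if $g=F^{-1}\circ\Phi$, where $\Phi$ is the standard normal cdf and $F$ is the cdf of an a.e. positive density. A *layer with root $t$* is a measurable map

$$S_t(y)=\big(y_1,\dots,y_{t-1},\ g_t(y_t),\ g_{t+1}(y_{t+1};y_t),\dots,g_d(y_d;y_t)\big)$$

in which $g_t$ and all $g_j(\cdot\,;y_t)$ are regular. Like a vine tree, it contains $d-t$ bivariate functions. Let $q_t$ be the law of $S_1\circ\dots\circ S_t(\epsilon)$, where $\epsilon\sim\mathcal N(0,I_d)$. This is a simplified C-vine truncated at level $t$.

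> **Algorithm 1: Stepwise VI with C-vine layers**
>
> **Input:** unnormalized posterior, $\alpha\in(0,1]$, $\tau\le d-1$.
>
> **For** $t=1,\dots,\tau$:
>
> 1. With $S_1,\dots,S_{t-1}$ fixed, choose a layer $S_t$ that minimizes $D_\alpha(q_t\|p)$.
> 2. In case of a tie, take a minimizer for which the weight $p/q_t$, evaluated at $S_1\circ\dots\circ S_t(\epsilon)$, does not depend on $\epsilon_t$.
>
> **Output:** $q_\tau$.

For a simplified C-vine, define the MF gap of $c_t$ by

$$\delta_t=\inf\{D_\alpha(m\|c_t):\ m\text{ a product density on }(0,1)^{d-t}\}.\tag{1}$$

**Theorem 3.5.** *Let $p$ be a simplified C-vine with a.e. positive density, and let $\alpha\in(0,1]$. If $\alpha=1$, assume that each infimum (1) is finite and attained by an a.e. positive density. Then every step of Algorithm 1 can be carried out, and the tie-breaking rule holds automatically at step $t$ if (1) has a unique minimizer. In every run, for every $t$:*

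1. *$Z_{\le t}$ has the same law under $q_t$ and $p$.*
2. *$D_\alpha(q_t\|p)=\delta_t$. This is the minimum over all densities under which $Z_{t+1},\dots,Z_d$ are independent given $Z_{\le t}$.*
3. *A pair copula in tree $t$ of $q_t$ is the independence copula if and only if the same is true for $p$.*

*In particular $q_{d-1}=p$, and $q_\tau=p$ if $p$ is truncated at level $\tau$.*

**Proposition 3.6.** *Let $c_t$ be a.e. positive. For $\alpha\in(0,1)$, (1) has a minimizer and every minimizer is a.e. positive. The minimizer is unique if $\alpha(d-t)\le1$. For $\alpha=1$, the infimum is finite and has a unique, a.e. positive minimizer if $c_t$ is the copula of a density $e^{-V}$ with $V\in C^2$ and $aI\preceq\nabla^2V\preceq bI$, $a>0$.*

The proofs are in Appendix C. The mechanism is visible in the first tree. The fitted conditional cdf of $Z_j$ given $Z_1$ is $M_j\circ F_{j|1}$, where $F_{j|1}$ is the true one and $M_j$ is a distortion that does not depend on $Z_1$. The fit therefore has the correct conditional quantile curves, labelled with the wrong probability levels. Freezing the margin and the pair copula fixes the wrong labels. Freezing the layer fixes only the curves, and later layers correct the labels.

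**Root selection and global stopping criterion.** By item 3, testing a fitted tree for exact independence gives the same answer as testing the true tree. For Gaussian posteriors more is true, because Theorem 3.4 applies in every variable order.

Let $\Delta(J)$ be the least $KL(q\|p)$ over Gaussian $q$ under which the variables outside $J$ are independent given $Z_J$. By Theorem 3.4, this value is reached by fitting the columns of the roots in $J$ one at a time and refitting the residual scales. The gain $\gamma_j(J)=\Delta(J)-\Delta(J\cup\{j\})$ is the increase in the ELBO when $j$ is tried as the next root, so it does not involve the evidence.

**Proposition 3.7.** *Let $p$ be Gaussian. For every proper subset $J$ of $[d]$,*

$$\max_{j\notin J}\gamma_j(J)\le\Delta(J)\le\sum_{j\notin J}\gamma_j(J).$$

*If $J_t$ is obtained by adding a root of largest gain $t$ times, then for every set $J^*$ of $k\ge1$ roots,*

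$$\Delta(J_t)-\Delta(J^*)\le(1-1/k)^t\,\big(\Delta(\emptyset)-\Delta(J^*)\big).$$

The proof is in Appendix D. Stopping when the gains sum to at most $\varepsilon$ guarantees $KL(q\|p)\le\varepsilon$.

## 4 Results

We illustrate the theorems with three analytic examples.

**Bivariate needle.** Let $p$ be centred Gaussian with unit variances and correlation $\rho$, and use the ELBO. The MF variances are $1-\rho^2$. If they are frozen, the copula parameter minimizes $-\rho\eta-\frac12\log(1-\eta^2)$, so $\eta/(1-\eta^2)=\rho$. Hence $|\eta|<(\sqrt5-1)/2\approx0.618$, however thin the needle is.

Write instead $Z_1=a\epsilon_1$ and $Z_2=b\epsilon_1+s\epsilon_2$. Up to a constant,

$$2KL(q\|p)=\frac{a^2-2\rho ab+b^2+s^2}{1-\rho^2}-2\log a-2\log s.$$

For every $s$, the best column is the true one, $(a,b)=(1,\rho)$.

**Fifty latent variables.** Take $d=50$, as in one of the inducing point examples of Griesbauer et al. On a D-vine, an exact tree-wise scheme with $\alpha>0$ can freeze no covariance information up to and including tree 24. On a C-vine it can by then have frozen $50+49+\dots+27=924$ of the 1275 covariance parameters.

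**Funnels and regression with unknown noise.** Let $Z_1$ have any positive density. Given $Z_1$, let $Z_{>1}$ be Gaussian with a fixed correlation matrix, and with means and variances that depend arbitrarily on $Z_1$. This covers correlated funnels. It also covers the normal-inverse-gamma posterior of linear regression, with $Z_1$ the log noise variance. Every $c_t$ is a Gaussian copula. By Proposition 3.6 and Theorem 3.5, Algorithm 1 with the ELBO recovers $p$ in $d-1$ steps without tie-breaking. The margin of $Z_1$ is exact after the first step.

## 5 Conclusion

The bias of stepwise VI can be removed without changing the objective. A truncated Gaussian fit is correct in its mean and hub rows, and essentially nowhere else. The C-vine is the only regular vine that gains a hub with every tree. Freezing its layers gives an exact one-pass procedure, including for non-Gaussian posteriors under the simplifying assumption.

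**Future Work.** Our results concern exact minimizers. We have not analysed stochastic optimization or finite parametrizations of the layers, and we report no experiments. For finite-sample importance weighted bounds, exactness is proved only for Gaussian posteriors. It remains open to bound the error of Algorithm 1 when the simplifying assumption holds only approximately.

## Impact Statement

This work is theoretical. It identifies which outputs of a truncated variational approximation are free of bias, which may help practitioners judge reported uncertainties.

## References

Bedford, T. and Cooke, R. M. (2002). Vines: a new graphical model for dependent random variables. *Ann. Statist.* 30.

Brennan, M., Bigoni, D., Zahm, O., Spantini, A. and Marzouk, Y. (2020). Greedy inference with structure-exploiting lazy maps. *NeurIPS*.

Challis, E. and Barber, D. (2013). Gaussian Kullback–Leibler approximate inference. *JMLR* 14.

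Daudel, K., Benton, J., Shi, Y. and Doucet, A. (2023). Alpha-divergence variational inference meets importance weighted auto-encoders. *JMLR* 24.

Friedland, S., Gaubert, S. and Han, L. (2013). Perron–Frobenius theorem for nonnegative multilinear forms and extensions. *Linear Algebra Appl.* 438.

Gil, M., Alajaji, F. and Linder, T. (2013). Rényi divergence measures for commonly used univariate continuous distributions. *Inform. Sci.* 249.

Griesbauer, E., Rønneberg, L., Frigessi, A., Czado, C. and Hobæk Haff, I. (2026). Stepwise variational inference with vine copulas. arXiv:2603.22959.

Kauermann, G. (1996). On a dualization of graphical Gaussian models. *Scand. J. Statist.* 23.

Kovács, E. and Szántai, T. (2017). On the connection between cherry-tree copulas and truncated R-vine copulas. *Kybernetika* 53.

Lacker, D., Mukherjee, S. and Yeung, L. C. (2024). Mean field approximations via log-concavity. *Int. Math. Res. Not.*

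Lauritzen, S. L. (1996). *Graphical Models*. Oxford University Press.

Margossian, C. C., Pillaud-Vivien, L. and Saul, L. K. (2024). Variational inference for uncertainty quantification: an analysis of trade-offs. arXiv:2403.13748.

Margossian, C. C. and Saul, L. K. (2024). Variational inference in location-scale families: exact recovery of the mean and correlation matrix. arXiv:2410.11067.

Marks, D., Paccagnan, D. and van der Wilk, M. (2026). Symmetry guarantees statistic recovery in variational inference. arXiv:2604.18310.

Mattei, P.-A. and Frellsen, J. (2022). Uphill roads to variational tightness. arXiv:2201.10989.

Nemhauser, G. L., Wolsey, L. A. and Fisher, M. L. (1978). An analysis of approximations for maximizing submodular set functions I. *Math. Program.* 14.

Sheng, S., Wu, B., Zhu, B., Chewi, S. and Pooladian, A.-A. (2025). Theory and computation for structured variational inference. arXiv:2511.09897.

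Strassen, V. (1965). The existence of probability measures with given marginals. *Ann. Math. Statist.* 36.

Tran, D., Blei, D. M. and Airoldi, E. M. (2015). Copula variational inference. *NeurIPS*.

van Erven, T. and Harremoës, P. (2014). Rényi divergence and Kullback–Leibler divergence. *IEEE Trans. Inform. Theory* 60.

Weller, A. and Domke, J. (2016). Clamping improves TRW and mean field approximations. *AISTATS*.

## A Weight Objectives in the Gaussian Setting

Let $p=\mathcal N(\mu,\Sigma)$ and $q=\mathcal N(\nu,\Psi)$, with precisions $P=\Sigma^{-1}$ and $K=\Psi^{-1}$. Write $W(q,p)$ for the law of $p/q$ under $q$, and $\le_{cx}$ for the convex order.

For laws on $[0,\infty)$ with mean one, $\tilde W\le_{cx}W$ holds if and only if $\mathbb E(\tilde w-c)_+\le\mathbb E(w-c)_+$ for all $c\ge0$. It is also equivalent to the existence of a coupling with $\mathbb E[w\mid\tilde w]=\tilde w$ (Strassen, 1965). The second form shows that the order is preserved by products of independent variables.

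**Lemma A.1.** *Let $H\subseteq[d]$ have complement $\bar H$. Let $\tilde q$ be the Gaussian that has the mean of $p$, the covariance rows of $p$ indexed by $H$, and the same conditional covariance of $Z_{\bar H}$ given $Z_H$ as $q$. Then $W(\tilde q,p)\le_{cx}W(q,p)$. If $q\ne\tilde q$, every weight objective is strictly smaller at $\tilde q$ than at $q$.*

*Proof.* The law $W$ is unchanged when one invertible affine map is applied to both distributions. It decreases in the convex order under marginalization, because the marginal weight is a conditional expectation of the joint weight.

The **first step** shows that replacing $\nu$ by $\mu$ decreases $W$. After an affine map, $p=\mathcal N(0,I_d)$ and $\Psi$ is diagonal. By the product property it suffices to treat $p=\mathcal N(0,1)$ and $q_\nu=\mathcal N(\nu,\psi)$. We have

$$\mathbb E_{q_\nu}(w-c)_+=\sup_A\{p(A)-c\,q_\nu(A)\}.$$

For $\nu=0$ the supremum is attained at $A=\{p>cq_0\}$, which is a centred interval or the complement of one. If $A$ is a centred interval, then $q_\nu(A)\le q_0(A)$. If it is a complement, then $q_\nu(A+\nu)=q_0(A)$ and $p(A+\nu)\ge p(A)$. In both cases the supremum for $\nu$ is at least the supremum for $0$.

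The **second step** treats equal means. Write $W[\Psi,\Sigma]$ for the weight law in this case. The symmetric matrix

$$\Gamma=K^{1/2}(K^{-1/2}PK^{-1/2})^{1/2}K^{1/2}$$

satisfies $\Gamma\Psi\Gamma=P$, and inverting this identity gives $\Gamma\Sigma\Gamma=K$. Hence $W[\Psi,\Sigma]=W[\Sigma^{-1},\Psi^{-1}]$. For the KL divergence, this is the duality used by Kauermann (1996). We apply it, marginalize, and apply it again:

$$W[\Psi,\Sigma]=W[P,K]\ \ge_{cx}\ W[P_{\bar H\bar H},K_{\bar H\bar H}]=W\big[(K_{\bar H\bar H})^{-1},(P_{\bar H\bar H})^{-1}\big].$$

The last two matrices are the conditional covariances under $q$ and $p$. Since $\tilde q$ and $p$ share the law of $Z_H$ and the conditional mean of $Z_{\bar H}$, the right-hand side is $W(\tilde q,p)$. If $\bar H$ is empty, it is the point mass at one.

The **third step** proves strictness. Let $b(Z_H)$ be the difference between the conditional means under $q$ and $p$. The chain rule gives

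$$KL(q\|p)=KL(q_H\|p_H)+\tfrac12\mathbb E_q[b^TP_{\bar H\bar H}b]+KL(\tilde q\|p).$$

If $q\ne\tilde q$, one of the first two terms is positive, so the two weight laws differ. In a martingale coupling we then have $w\ne\tilde w$ with positive probability. Replace the $N$ arguments of $\Lambda$ one at a time. Conditional Jensen gives a strict decrease at each replacement, and the growth condition makes all the expectations finite. ∎

*Proof of Theorem 3.4.* Take $H=[t]$. Every $q$ in the theorem has conditional covariance $\operatorname{diag}(s_j^2)$. They therefore all give the same $\tilde q$, which is the member with mean $\mu$ and the first $t$ columns of $L$. Apply Lemma A.1. ∎

## B Classification of Freezing Schemes

Fix $t\le d-2$, and write $G=G_t$ and $H=H_t$. For a symmetric matrix $A$, let $A_G$ collect its entries on the diagonal and on the edges of $G$. Put

$$\mathcal E=\{E=E^T:E_G=0\},\qquad \mathcal X=\{\Sigma_G:\Sigma\succ0\}.$$

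The set $\mathcal X$ is open and convex. Each $x\in\mathcal X$ has a unique positive definite completion $\Psi(x)$ whose inverse $K(x)$ vanishes on the non-edges. Since $G$ is chordal, $\Psi(x)$ is rational in $x$ (Lauritzen, 1996, Chapter 5).

Write $\partial_{ij}=\partial/\partial x_{ij}$. From $d\log\det\Psi=\operatorname{tr}(K\,d\Psi)$ we get $K_{ii}=\partial_{ii}\log\det\Psi$, and hence

$$\partial_{jj}K_{ii}=\partial_{ii}K_{jj}.\tag{2}$$

### B.1 The bias of a truncated fit

For $\alpha\in[0,1]$ and $E\in\mathcal E$, define

$$\Sigma_\alpha(x,E)=\Psi(x)+E+\alpha E\,(\Psi(x)-\alpha E)^{-1}E.\tag{3}$$

**Lemma B.1.** *(a) $D_\alpha(\cdot\|p)$ has compact sublevel sets among nondegenerate Gaussians. Every minimizer over $\mathcal Q_t$ has the form $\mathcal N(\mu,\Psi(x))$, where $\Sigma=\Sigma_\alpha(x,E)$ for some $E\in\mathcal E$ with $\Psi(x)-\alpha E\succ0$.*

*(b) Each point $(x_0,0)$ has a neighbourhood that $\Sigma_\alpha$ maps diffeomorphically onto a neighbourhood of $\Psi(x_0)$. For $(x,E)$ in it, $\mathcal N(\mu,\Psi(x))$ is the unique minimizer for the target $\mathcal N(\mu,\Sigma_\alpha(x,E))$.*

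*Proof.* Let $M=\alpha\Sigma+(1-\alpha)\Psi$, and let $\kappa_1,\dots,\kappa_d$ be the eigenvalues of $\Sigma^{-1}\Psi$. The Gaussian formula for the Rényi divergence (Gil et al., 2013) reads

$$D_\alpha(q\|p)=\tfrac12(\nu-\mu)^TM^{-1}(\nu-\mu)+\sum_i r_\alpha(\kappa_i),\qquad r_\alpha(\kappa)=\frac{\log(\alpha+(1-\alpha)\kappa)-(1-\alpha)\log\kappa}{2\alpha(1-\alpha)}.$$

At the endpoints, $r_1(\kappa)=r_0(1/\kappa)=(\kappa-1-\log\kappa)/2$. Each $r_\alpha$ is nonnegative, vanishes only at $1$, and diverges at $0$ and $\infty$. This gives compactness and $\nu=\mu$.

Put $E=\Psi M^{-1}(\Sigma-\Psi)$. Then

$$\Psi-\alpha E=\Psi M^{-1}\Psi\succ0.$$

So $E$ is symmetric for $\alpha>0$, and $E=\Sigma-\Psi$ for $\alpha=0$. At $\nu=\mu$ and $\alpha>0$, using $d\Psi=-\Psi\,dK\,\Psi$,

$$dD_\alpha=\frac1{2\alpha}\operatorname{tr}[(M^{-1}-K)\,d\Psi]=\tfrac12\operatorname{tr}(E\,dK).$$

The last expression is also correct for $\alpha=0$. The entries $K_G$ are free, so a minimizer has $E\in\mathcal E$. Finally,

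$$\Sigma-\Psi=MKE=\Psi(\Psi-\alpha E)^{-1}E=E+\alpha E(\Psi-\alpha E)^{-1}E,$$

which proves (a).

The derivative of $\Sigma_\alpha$ at $(x_0,0)$ sends $(dx,dE)$ to $d\Psi+dE$, whose $G$-part is $dx$. It is therefore invertible, and $\Sigma_\alpha$ is a diffeomorphism on some neighbourhood $\mathcal U$.

As $\Sigma\to\Psi(x_0)$, the minimal divergence tends to zero, because $\Psi(x_0)$ is a competitor. All minimizers then tend to $\Psi(x_0)$, and their matrices $E$ tend to zero. For $\Sigma$ close enough to $\Psi(x_0)$, the pair $(x,E)$ of every minimizer thus lies in $\mathcal U$ and equals $\Sigma_\alpha^{-1}(\Sigma)$. Shrinking $\mathcal U$ gives (b). ∎

The frozen statistics are only continuous, so their derivatives are taken in the sense of distributions.

**Lemma B.2.** *Let $f$ be continuous near $x_0$. Let $\Theta_s(x)=x+s^rX(x)+O(s^{r+1})$ be jointly smooth in $(x,s)$, with $r\ge1$. If $f\circ\Theta_s=f$ near $x_0$ for all small $s$, then the derivative of $f$ along $X$ vanishes near $x_0$.*

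*Proof.* Let $g$ be a test function supported close to $x_0$. For small $s$, a change of variables gives

$$\int fg=\int f\,(g\circ\Theta_s)\det D\Theta_s.$$

The coefficient of $s^r$ on the right is $\int f\operatorname{div}(gX)$, so this integral is zero. ∎

### B.2 Recovered statistics

A statistic $\varphi$ is *recovered at order $\alpha$* if $\varphi(q)=\varphi(p)$ for every Gaussian $p$ and every minimizer $q$ of $D_\alpha(\cdot\|p)$ over $\mathcal Q_t$.

**Proposition B.3.** *The statistics listed for level $t$ in Theorem 3.2(c) are recovered at every order. Any continuous statistic recovered at two different orders is a function of them.*

*Proof.* Every $E\in\mathcal E$ has zero rows at the hubs. By Lemma B.1(a) and (3), the mean and the hub rows are recovered.

If $t=d-2$, the only non-edge is $\{i,k\}$. Let $u=E_{ik}$, and let $v_i,v_k$ be the conditional variances given $Z_H$ under $\Psi$. The $\{i,k\}$ block of $(\Psi-\alpha E)^{-1}$ is

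$$\begin{pmatrix}v_i&-\alpha u\\-\alpha u&v_k\end{pmatrix}^{-1}.$$

By (3), passing from $\Psi$ to $\Sigma$ multiplies both conditional variances by $1+\alpha u^2/(v_iv_k-\alpha^2u^2)$. So their ratio is recovered too.

For the converse, let a real-valued $\varphi$ be recovered at orders $\alpha\ne\beta$. Fix $\mu$ and put $f(x)=\varphi(\mu,\Psi(x))$. It suffices to show that $f$ depends only on the listed statistics, because any $p$ shares both these statistics and the value of $\varphi$ with a minimizer in $\mathcal Q_t$.

In the **first step**, we compare the two fits of a single target. Fix $E\in\mathcal E$. For $x$ near $x_0$ and small $s$, Lemma B.1(b) defines $(x',E')$ smoothly by

$$\Sigma_\beta(x',E')=\Sigma_\alpha(x,sE).$$

The points $x$ and $x'$ are the fits of this target at the two orders, so $f(x')=f(x)$. Also $(x',E')=(x,sE)+O(s^2)$, because $\Sigma_\alpha(x,sE)-\Sigma_\beta(x,sE)=O(s^2)$. With $K'=K(x')$, expanding (3) gives

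$$x'-x=\big[\alpha s^2EKE-\beta E'K'E'+(\alpha^2-\beta^2)s^3EKEKE\big]_G+O(s^4).\tag{4}$$

In particular, $x'-x=(\alpha-\beta)s^2(EKE)_G+O(s^3)$. By Lemma B.2, the derivative of $f$ along $(EKE)_G$ vanishes on $\mathcal X$.

For a non-edge $\{i,k\}$, let $U^{ik}=e_ie_k^T+e_ke_i^T$. Taking $E=U^{ik}$ and using $K_{ik}=0$ gives

$$K_{kk}\,\partial_{ii}f+K_{ii}\,\partial_{kk}f=0.\tag{5}$$

If the endpoints of an edge $\{i,j\}$ have a common non-neighbour $k$, taking $E=U^{ik}+U^{jk}$ gives

$$K_{kk}(\partial_{ii}+\partial_{jj}+\partial_{ij})f+(K_{ii}+K_{jj}+2K_{ij})\,\partial_{kk}f=0.\tag{6}$$

When $t=d-2$, use the hub rows, $v_i=1/K_{ii}$ and $v_k=1/K_{kk}$ as coordinates. Equation (5) becomes $(v_i\partial_{v_i}+v_k\partial_{v_k})f=0$, so $f$ depends on $(v_i,v_k)$ only through their ratio. This settles that case. From now on $t\le d-3$.

The **second step** shows that $\partial_{aa}f=0$ for every $a\notin H$. Let $\bar G$ be the graph of non-edges on $[d]\setminus H$. It has no isolated vertex. It is connected, because edges in two different components would give a chordless four-cycle in $G$.

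By (5), the distributions $\partial_{aa}f/K_{aa}$ change sign along each edge of $\bar G$. If $\bar G$ has an odd cycle, they all vanish. Otherwise $\bar G$ is bipartite, and its two sides $A,A'$ are cliques of $G$. There is then a distribution $\lambda$ such that

$$\partial_{aa}f=\lambda K_{aa}\quad(a\in A),\qquad \partial_{aa}f=-\lambda K_{aa}\quad(a\in A').$$

The graph $G$ has $d-t\ge3$ maximal cliques. Hence it has an edge $\{j,l\}$ with $j\in A$ and $l\in A'$, since otherwise its only maximal cliques would be $A\cup H$ and $A'\cup H$.

The neighbourhoods in $A$ of the vertices of $A'$ are nested, since two incomparable ones would give a chordless four-cycle. The largest is not all of $A$, since $A'$ contains no hub. So some $i\in A$ has no neighbour in $A'$. Then $1/K_{ii}$ is the variance of $Z_i$ given the rest of the clique $A\cup H$, and therefore $\partial_{ll}K_{ii}=0$.

Equate the mixed derivatives of $f$ for the pairs $(i,j)$, $(i,l)$ and $(j,l)$ of diagonal coordinates. Using (2), we obtain

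$$\begin{aligned}
K_{ii}\,\partial_{jj}\lambda-K_{jj}\,\partial_{ii}\lambda&=0,\\
K_{ii}\,\partial_{ll}\lambda+K_{ll}\,\partial_{ii}\lambda&=0,\\
K_{jj}\,\partial_{ll}\lambda+K_{ll}\,\partial_{jj}\lambda&=-2\lambda\,\partial_{ll}K_{jj}.
\end{aligned}$$

The first two equations make the left side of the third vanish. Thus $\lambda=0$ on $\Omega=\{\partial_{ll}K_{jj}\ne0\}$.

If $x_{jl}$ is the only nonzero off-diagonal entry, then $K_{jj}=x_{ll}/(x_{jj}x_{ll}-x_{jl}^2)$, which does depend on $x_{ll}$. So the rational function $\partial_{ll}K_{jj}$ is not identically zero, and $\Omega$ is open and dense.

A segment parallel to the $x_{aa}$ axis that meets $\Omega$ has only finitely many points outside $\Omega$. By continuity, $f$ is constant on it. By density, $f$ is constant on every segment of $\mathcal X$ in that direction, as claimed.

The **third step** shows that $\partial_{ij}f=0$ for every edge between non-hubs. If $i$ and $j$ have a common non-neighbour, this follows from (6) and the second step. Call the remaining edges between non-hubs *dominating*.

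Let $\{i,j\}$ be dominating, and let $k$ and $l$ be any non-neighbours of $i$ and $j$, respectively. Then $k\ne l$, and $\{j,k\}$ and $\{i,l\}$ are edges. Chordality forces $\{k,l\}$ to be a non-edge, so $K_{kl}=0$. It follows that

$$(EKE)_{ij}=\sum_{k,l}E_{ik}K_{kl}E_{lj}=0$$

for all $x$ and all $E\in\mathcal E$. On dominating edges, (4) therefore reduces to

$$x'-x=(\alpha^2-\beta^2)s^3\,EKEKE+O(s^4).$$

The hub rows of $x'$ and $x$ agree, and $f$ does not depend on the coordinates already treated. Hence, locally, $f$ is also invariant under the map that changes only the dominating coordinates from $x$ to $x'$.

Fix $k,l$ as above and take $E=U^{ik}+U^{jl}+cU^{kl}$. The matrix $EKEKE$ is supported on the vertices $i,j,k,l$. Among the edges on these vertices, $\{i,l\}$ and $\{j,k\}$ have the common non-neighbours $k$ and $l$, respectively. Only $\{i,j\}$ is dominating.

The entry $(EKEKE)_{ij}=(KEK)_{kl}$ is affine in $c$, with slope $K_{kk}K_{ll}>0$. Choose $c$ so that it is nonzero at $x_0$. Since $\alpha^2\ne\beta^2$, Lemma B.2 with $r=3$ gives $\partial_{ij}f=0$ near $x_0$.

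All derivatives of $f$ in coordinates outside the hub rows now vanish. The slices of $\mathcal X$ with fixed hub rows are convex, so $f$ is constant on each of them. ∎

### B.3 Proofs of Theorem 3.2 and Corollary 3.3

*Proof of Theorem 3.2.* Every run can be completed. Indeed, the feasible set at step $t\ge1$ is closed and contains $q_{t-1}$, and sublevel sets are compact.

Suppose that (c) holds for all $\varphi_s$ with $s<t$. We claim that at each step $r\le t$, the possible choices of $q_r$ are exactly the unconstrained minimizers over $\mathcal Q_r$.

By induction on $r$ and Proposition B.3, $\varphi_s(q_s)=\varphi_s(p)$ for $s<r$. Any unconstrained minimizer $q$ over $\mathcal Q_r$ also satisfies $\varphi_s(q)=\varphi_s(p)$. For $r\le d-2$ this holds because $s\le d-3$ and $H_s\subseteq H_r$. For $r=d-1$ it holds because $q=p$. So every unconstrained minimizer is feasible, which proves the claim.

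Taking $t=d-1$ shows that (c) implies (b), and clearly (b) implies (a).

Now assume (a), and assume (c) below some level $t\le d-2$. By the claim, any unconstrained minimizer over $\mathcal Q_t$ can occur as $q_t$. Exactness forces $\varphi_t(q_t)=\varphi_t(q_{d-1})=\varphi_t(p)$. So $\varphi_t$ is recovered at two orders, and Proposition B.3 gives (c) at level $t$. Induction completes the equivalence.

At $\alpha=0$, (3) shows that the minimizer over $\mathcal Q_t$ has the true margins and the true first $t$ trees. The same feasibility argument then shows that every tree-wise scheme is exact at order $0$. ∎

*Proof of Corollary 3.3.* For $t\le d-2$ there is a non-hub $j$, and $H_t\cup\{j\}$ is a clique. Hence $|H_t|\le t$.

If equality holds for all such $t$, label the nested sets as $H_t=[t]$. Every maximal clique contains $H_t$, so it has the form $[t]\cup\{j\}$. The pairs added by $T_t$ are then $(t,j)$ given $[t-1]$, which is the C-vine. The converse is immediate.

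In a D-vine, $i$ and $j$ are adjacent in $G_t$ exactly when $0<|i-j|\le t$. A hub must lie within $t$ of both $1$ and $d$, which is impossible if $2t\le d-2$. For $d\ge3$ such $t$ satisfy $t\le d-3$, and Theorem 3.2 applies. ∎

## C Simplified C-Vine Posteriors

*Proof of Proposition 3.6.* Let $\alpha<1$ and $k=d-t$. We must maximize

$$A(m)=\int\prod_jm_j^\alpha\;c_t^{1-\alpha}.$$

Product probability measures on $[0,1]^k$ form a weakly compact set. The Rényi divergence is weakly lower semicontinuous (van Erven and Harremoës, 2014, Theorem 19). So a maximizing measure exists, and it has $A>0$.

Only the absolutely continuous parts of the factors contribute to $A$. If one of them had mass less than one, normalizing it would increase $A$. Hence the maximizer has a density. If some $m_j$ vanished on a set of positive measure, mixing in mass $\varepsilon$ spread uniformly on that set would change $A$ to $(1-\varepsilon)^\alpha A+C\varepsilon^\alpha$, with $C>0$. This is an increase for small $\varepsilon$, so every maximizer is a.e. positive.

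Uniqueness follows from a concavity argument. The threshold is the one known for positive tensors (Friedland et al., 2013). If $\alpha k\le1$, the function $a\mapsto\prod_ja_j^\alpha$ is concave on $(0,\infty)^k$, and equality at a midpoint requires proportional endpoints. Averaging two maximizers $m,m'$ factor by factor shows that $(m_j(u_j))_j$ and $(m'_j(u_j))_j$ are proportional for a.e. $u$. For $k\ge2$, each ratio $m'_j/m_j$ is then constant, and hence equal to one. For $k=1$ the concavity is strict.

For $\alpha=1$, Theorem 1.1 of Lacker et al. (2024) shows that, under the stated conditions on $V$, $KL(\cdot\|e^{-V})$ has a unique minimizer among product measures, with finite value and a.e. positive density. Applying the marginal cdfs of $e^{-V}$ transfers this statement to (1). ∎

*Proof of Theorem 3.5.* By assumption or by Proposition 3.6, each problem (1) has an a.e. positive minimizer.

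The **first step** is a lower bound. Let $Z_{t+1},\dots,Z_d$ be independent given $Z_{\le t}$ under $q$. For each $j>t$, replace $z_j$ by the value $u_j$ of its true conditional cdf given $z=z_{\le t}$. This bijection sends $p$ to $p_{\le t}(z)\,c_t(u)$. It sends $q$ to $q_{\le t}(z)\,m^z(u)$, where each $m^z$ is a product density. For $\alpha<1$,

$$\int q^\alpha p^{1-\alpha}=\int q_{\le t}^\alpha\,p_{\le t}^{1-\alpha}\exp\{-\alpha(1-\alpha)D_\alpha(m^z\|c_t)\}\,dz.$$

For $\alpha=1$,

$$KL(q\|p)=KL(q_{\le t}\|p_{\le t})+\int q_{\le t}(z)\,KL(m^z\|c_t)\,dz.$$

In both cases,

$$D_\alpha(q\|p)\ge D_\alpha(q_{\le t}\|p_{\le t})+\delta_t.\tag{7}$$

Moreover, $D_\alpha(q\|p)=\delta_t$ if and only if $q_{\le t}=p_{\le t}$ and $m^z$ minimizes (1) for a.e. $z$.

The **second step** describes the frozen layers. Put $Y^{(t)}=(S_1\circ\dots\circ S_t)^{-1}(Z)$ and $Y^{(0)}=Z$. Layers and their inverses preserve null sets. By induction on $t$, the vector $Y^{(t)}_{\le t}$ is in bijection with $Z_{\le t}$. Also, given $Z_{\le t}$, each $Y^{(t)}_j$ with $j>t$ is an increasing bijection of $Z_j$. The conditional copula of $Z_{>t}$ given $Z_{\le t}$ is therefore that of $Y^{(t)}_{>t}$ given $Y^{(t)}_{\le t}$.

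Under $q_t$ and for $s\le t$, the vector $Y^{(s)}_{>s}$ is a function of $\epsilon_{>s}$, while $Y^{(s)}_{\le s}=\epsilon_{\le s}$. In addition $Y^{(t)}=\epsilon$. This confirms that $q_t$ is a simplified C-vine truncated at level $t$.

The **third step** proves the following statement by induction.

> $(\mathrm I_t)$: Under $p$, the vector $Y^{(t)}_{\le t}$ is standard normal and independent of $Y^{(t)}_{>t}$.

The statement $(\mathrm I_0)$ is empty. Assume $(\mathrm I_{t-1})$, write $Y=Y^{(t-1)}$, and let $p'$ be the a.e. positive density of $Y_{\ge t}$.

Conditioning on $Y_{\le t}$ is the same as conditioning on $Z_{\le t}$, and $Y_{<t}$ is independent of $Y_{\ge t}$. Hence $Y_{>t}$ has conditional copula $c_t$ given $Y_t$.

The layer $S_t$ does not act on the first $t-1$ coordinates, and $D_\alpha$ is invariant under bijections. Therefore

$$D_\alpha(q_t\|p)=D_\alpha(q'\|p'),$$

where $q'$ ranges over all a.e. positive densities of the form $q'(y_t)\prod_{j>t}q'(y_j\mid y_t)$ as $S_t$ varies.

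Apply the first step to $p'$, with $Y_t$ as the only conditioning variable. The minimum is $\delta_t$. It is attained exactly when $q'$ has the true margin of $Y_t$ and has conditional cdfs

$$Q_j(y\mid y_t)=M_j^{y_t}\big(F_j(y\mid y_t)\big),\qquad j>t.\tag{8}$$

Here $F_j$ is the conditional cdf under $p'$, and the $M_j^{y_t}$ are the marginal cdfs of a positive minimizer $m^{y_t}$ of (1).

For such a layer, $Y^{(t)}_t$ is a standard normal transform of $Y_t$. For $j>t$,

$$Y^{(t)}_j=\Phi^{-1}\big(M_j^{Y_t}(U_j)\big),\qquad U_j=F_j(Y_j\mid Y_t).$$

The vector $U$ has density $c_t$ and is independent of $Y_{\le t}$. So $(\mathrm I_t)$ holds if $m^{y_t}$ is a.e. constant in $y_t$. Conversely, $Y^{(t)}_j$ has conditional cdf $(M_j^{y_t})^{-1}\circ\Phi$, so $(\mathrm I_t)$ forces $m^{y_t}$ to be a.e. constant.

The weight in Algorithm 1 is the density of $Y^{(t)}$ under $p$ relative to $\mathcal N(0,I_d)$. For a minimizing layer, it equals the conditional density of $Y^{(t)}_{>t}$ given $Y^{(t)}_t=\epsilon_t$, divided by the standard normal density of $\epsilon_{>t}$. It is thus a.e. free of $\epsilon_t$ exactly when $(\mathrm I_t)$ holds.

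The tie-breaking rule therefore selects precisely the minimizers with constant $m^{y_t}$. These exist, and they are all the minimizers if (1) has a unique solution. This completes the induction.

The **fourth step** draws the conclusions. We have shown that $D_\alpha(q_t\|p)=\delta_t$, so (7) gives items 1 and 2.

Under both $p$ and $q_t$, the pair copula of $(Z_t,Z_j)$ given $Z_{<t}$ is the copula of $(Y_t,Y_j)$. In (8), $M_j$ is now a fixed bijection. So $Q_j$ is free of $y_t$ if and only if $F_j$ is, which is item 3.

Finally, $\delta_t=0$ whenever $c_t\equiv1$. This holds for $t=d-1$, and for $t=\tau$ if $p$ is truncated at level $\tau$. ∎

## D Root Selection

*Proof of Proposition 3.7.* By Lemma A.1, the best $q$ for the root set $J$ has the true law of $Z_J$ and the true conditional mean. Minimizing over its diagonal conditional covariance gives the variances $1/P_{jj}$. With $\bar J=[d]\setminus J$,

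$$\Delta(J)=\tfrac12\Big(\sum_{j\notin J}\log P_{jj}-\log\det P_{\bar J\bar J}\Big).$$

By Cramer's rule,

$$\gamma_j(J)=\tfrac12\log\frac{\operatorname{Var}(Z_j\mid Z_J)}{\operatorname{Var}(Z_j\mid Z_{[d]\setminus\{j\}})}.$$

This is nonnegative and does not increase as $J$ grows. Adding the elements of any set $J^*$ one at a time gives

$$\Delta(J)-\Delta(J^*)\le\Delta(J)-\Delta(J\cup J^*)\le\sum_{j\in J^*\setminus J}\gamma_j(J).\tag{9}$$

Taking $J^*=[d]$ gives the upper bound on $\Delta(J)$. The lower bound follows from $\Delta\ge0$.

The last claim follows by the argument of Nemhauser et al. (1978). Put $a_t=\Delta(J_t)-\Delta(J^*)$. By (9) and the greedy choice, $a_t\le k(a_t-a_{t+1})$. Hence $a_{t+1}\le(1-1/k)a_t$, and iterating gives the result. ∎
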